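# Distributionally Robust Optimization with Gaussian Moment Constraints of Any Order: The Approximation Threshold for Sums of Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) problems with moment constraints are often solved by restricting the ambiguity set to a random sample. We ask what this achieves in polynomial time and whether another method can achieve more. Suppose that the moments up to a fixed order $k\ge2$ are those of a standard Gaussian vector, and that the loss is a sum of maxima of linear forms, each maximum involving at most a fixed number $r\ge k$ of the random variables. We prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time approximation ratio is $\sqrt{r/(k\log(er/k))}$ up to absolute constants, both for the optimal value and for the decision. Monte Carlo discretization attains this ratio. If instead each maximum has at most a fixed number $K$ of pieces and $k$ is even, the threshold is $K^{1/k}/\sqrt{\log K}$ up to constants depending on $k$. The main tool is a lifting theorem which gives hard constraint systems a $k$-wise independent distribution of near-satisfying assignments. It also shows that, for every $k\ge4$ and a suitable cost ratio, the multiproduct newsvendor problem with $k$ Gaussian moments has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

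**Key Words.** Matrix moment constraints, higher-order moments, random discretization, hardness of approximation, $k$-wise independence, dense model theorem

## 1 Introduction

A decision maker who knows some moments of a random vector, but not its distribution, may plan against the worst distribution with those moments. When the moments have order at most two and the loss is a maximum of a few concave functions of the random vector, the resulting problem is tractable under mild conditions; see Delage and Ye [11], Wiesemann, Kuhn and Sim [29] and the survey [18]. Many models fall outside this class. Their losses are sums of maxima, with one term for each product or facility, and their data may include skewness, kurtosis and higher moments.

In this paper, we study the problem

$$\vartheta:=\min_{x\in X}v(x),\qquad v(x):=\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)],\tag{1.1}$$

where $X$ is a nonempty polytope, $\xi$ takes values in $\mathbb R^d$, and

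$$f(x,\xi)=f_0(x)+\sum_{i=1}^M\ \max_{1\le j\le K_i}\langle a_{ij}(x),\xi\rangle .\tag{1.2}$$

The maps $f_0$ and $a_{ij}$ are affine, $f_0\ge0$ on $X$, and all data are rational. We say that $f$ has *arity* $r$ if each maximum involves at most $r$ coordinates of $\xi$, and that it has *$K$ pieces* if $K_i\le K$ for all $i$. Our basic ambiguity set is

$$\mathcal P_k:=\{P:\ \mathbb E_P[p(\xi)]=\mathbb E[p(G)]\ \text{ for all polynomials } p \text{ of degree at most } k\},\tag{1.3}$$

where $G$ is standard Gaussian in $\mathbb R^d$. Feasibility and strong duality pose no difficulty for this set, so any obstacle to solving (1.1) is computational.

Xu, Liu and Sun [30] propose a general method for problems with matrix moment constraints. They restrict the ambiguity set to measures supported on a sample and prove convergence as the sample grows. Liu, Pichler and Xu [21] quantify such discretizations through the distance between the sample and the support. A small distance requires exponentially many points in the dimension. These results therefore leave open what the method delivers with polynomially many points, and whether conic relaxations or moment hierarchies [24] could have better guarantees.

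Existing complexity results for moment problems mostly concern exact solution. NP-hardness is known for moment bounds of order four [4], two-stage problems with random right-hand sides [3], multi-item newsvendor problems [14] and maxima of quadratic functions [28]. Kurkin, Molteni and Dunjko [20] show that matching supplied low-order moments is hard even to constant accuracy, a difficulty which is absent from (1.3). Cristi, Russo and Zhang [10] establish limits of moment information which are informational rather than computational.

Tight inapproximability is known for norm maximization [7] and for constraint satisfaction [8]. These results concern the search for a single bad scenario, and they do not carry over to (1.1). A distribution in $\mathcal P_k$ must be spread over many scenarios, and all its joint moments up to order $k$ are prescribed. We are not aware of an earlier approximation threshold for DRO with moments of order higher than two.

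Put $k_0:=2\lfloor k/2\rfloor$ and

$$\rho(k,r):=\sqrt{\frac{r}{k\log(er/k)}},\qquad \tau(k,K):=\frac{K^{1/k_0}}{\sqrt{1+(\log K)/k_0}}.\tag{1.4}$$

Our contributions are the following.

- For all fixed $2\le k\le r$, we show that the best polynomial-time ratio for losses (1.2) of arity $r$ is $\rho(k,r)$ up to absolute constants, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For losses with $K$ pieces it is $\tau(k,K)$ up to a factor $O(\sqrt k)$ (Theorem 2.1). In both cases the discretization scheme of [30], run on polynomially many Gaussian samples, attains the upper bound (Theorem 3.1).

- We strengthen Chan's hardness theorem [8] for binary linear codes. Whenever the code is $k$-wise independent, the near-satisfying assignment can be made $k$-wise independent across *all* variables of the instance (Theorem 4.2). This gives hardness of approximation for moment problems around any product of identical marginals with mean zero and variance one (Theorem 4.3).

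- We treat two cases which Theorem 2.1 does not decide. For each $k\ge4$ there is a cost ratio for which the multiproduct newsvendor problem over $\mathcal P_k$ has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ (Theorem 5.1). For sublinear losses given by an oracle, the best ratio with polynomially many calls is of order $\rho(k,d)$, with no complexity assumption (Proposition 5.1).

The upper bounds use standard tools, chiefly Talagrand's majorizing measure theorem [27]. The lifting theorem uses the dense model argument of Green and Tao [13], in the duality form developed in [12, 25, 31], and the discrepancy estimate of Babai, Nisan and Szegedy [2]. Hiding a witness from every small set of coordinates is the idea behind zero-knowledge probabilistically checkable proofs [16], and our masks resemble replicated secret sharing [9].

We use the following notation. The letters $c$ and $C$ denote positive absolute constants which may change from line to line, $|\cdot|$ is the Euclidean norm or the cardinality, and $[r]=\{1,\dots,r\}$. For a compact set $T\subset\mathbb R^d$ we write $h_T(\xi):=\max_{t\in T}\langle t,\xi\rangle$ and $w(T):=\mathbb E[h_T(G)]$. An expectation over a finite set refers to the uniform distribution. A random sign vector is *$k$-wise independent* if any $k$ of its entries are independent and uniform.

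## 2 The approximation threshold

### 2.1 Ambiguity sets and the main result

Let $\mathcal S_k$ be the set of distributions with mean zero such that

$$\mathbb E_P[\langle t,\xi\rangle^p]\le\mathbb E[\langle t,G\rangle^p]\quad\text{for all } t\in\mathbb R^d\text{ and all even }p\le k.\tag{2.5}$$

**Assumption 2.1 (Gaussian moment information of order $k$)** In every dimension $d$, the ambiguity set satisfies $\mathcal P_k\subseteq\mathcal P\subseteq\mathcal S_k$.

**Example 2.1 (Matrix moment constraints)** Let $k=2s$, let $m(\xi)$ be the vector of monomials of degree at most $s$, and put

$$\Psi(\xi):=m(\xi)m(\xi)^T-\mathbb E[m(G)m(G)^T].$$

The equality $\mathbb E_P[\Psi(\xi)]=0$ defines $\mathcal P_k$. The conditions $\mathbb E_P[\xi]=0$ and $\mathbb E_P[\Psi(\xi)]\preceq0$ define a larger set. It lies in $\mathcal S_k$, because $\langle t,\xi\rangle^p$ is the square of a polynomial of degree at most $s$. Both sets therefore satisfy Assumption 2.1. For $k=2$ the second is the set of [11] with known mean.

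An algorithm has *ratio $R$ for the value* if it returns a number in $[\vartheta/R,\vartheta]$. It has *ratio $R$ for the decision* if it returns $x\in X$ with $v(x)\le R\vartheta$. A randomized algorithm must succeed with probability at least $3/4$.

**Theorem 2.1 (Approximation threshold)** *There are absolute constants $c,C>0$ with the following properties. Fix $k\ge2$ and let Assumption 2.1 hold.*

*(i) Fix $r\ge k$ and consider losses (1.2) of arity $r$. A randomized polynomial-time algorithm has ratio $C\rho(k,r)$ for both the value and the decision. If a deterministic polynomial-time algorithm has ratio $c\rho(k,r)$ for either, then $\mathrm P=\mathrm{NP}$. If a randomized one does, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) Fix $K\ge2$ and consider losses (1.2) with $K$ pieces. The same assertions hold with the ratios $C\tau(k,K)$ and $c\,\tau(k,K)/\sqrt k$.*

The upper bounds are proved in Section 3 and the lower bounds in Section 4.

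### 2.2 The worst case and the Gaussian case

We first bound the amount by which a distribution in $\mathcal S_k$ can exceed the Gaussian expectation.

**Proposition 2.1 (Comparison inequality)** *Let $k\ge2$, $P\in\mathcal S_k$, and let $T\subset\mathbb R^d$ be finite.*

*(i) If the span of $T$ has dimension at most $r$, where $r\ge k$, then $\mathbb E_P[h_T]\le C\rho(k,r)\,w(T)$.*

*(ii) If $|T|\le K$, then $\mathbb E_P[h_T]\le C\tau(k,K)\,w(T)$.*

**Proof.** Since $\rho(k_0,r)\le2\rho(k,r)$, we may assume that $k$ is even. By the majorizing measure theorem [27], there are sets $T_n\subseteq T$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$ such that

$$\sum_{n\ge0}2^{n/2}|t-\pi_n(t)|\le Cw(T)\quad\text{for all }t\in T,$$

where $\pi_n(t)$ is a point of $T_n$ nearest to $t$. For $n\ge1$, the link $\Delta_n(t):=\pi_n(t)-\pi_{n-1}(t)$ takes at most $\min\{|T|,4^{2^n}\}$ values. Put

$$Z_n:=2^{-n/2}\max_{t\in T}\frac{|\langle\Delta_n(t),\xi\rangle|}{|\Delta_n(t)|},$$

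with $0/0=0$. Let $\Pi$ be the orthogonal projection onto the span of $T$, and write $T_0=\{t_0\}$. For any $n_*\ge1$, summing the links up to level $n_*$ gives

$$h_T(\xi)\le\langle t_0,\xi\rangle+Cw(T)\Big(\max_{1\le n\le n_*}Z_n+2^{-n_*/2}|\Pi\xi|\Big).\tag{2.6}$$

The first term has mean zero.

By (2.5), $\|\langle t,\xi\rangle\|_{L^p}\le\sqrt p\,|t|$ for even $p\le k$. If $2^n\le k$, the choice $p=2^n$ gives $P(Z_n>s)\le(4/s)^{2^n}$. For $s\ge8$ these probabilities sum to at most $32/s^2$. Hence the maximum of $Z_n$ over these levels has mean at most $12$.

If $u_n:=2^n/k>1$, the choice $p=k$ gives

$$\mathbb E_P[Z_n]\le\frac{\min\{|T|^{1/k},4^{u_n}\}}{\sqrt{u_n}}.\tag{2.7}$$

On $[1,\infty)$, the function $g(u):=4^u/\sqrt u$ is increasing and satisfies $g(2u)\ge2g(u)$. So for any $U\ge1$, the levels with $1<u_n\le U$ contribute at most $2g(U)$ in total.

Part (i). Take $U:=1+\frac14\log_4(r/k)$, and let $n_*$ be the largest integer with $2^{n_*}\le kU$. Since $\mathbb E_P|\Pi\xi|\le\sqrt r$, the bracket in (2.6) has mean at most

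$$12+8(r/k)^{1/4}+\sqrt{2r/(kU)}\le C\rho(k,r).$$

Part (ii). Take $U:=\max\{1,(\log_4K)/k\}$ and let $n_*\to\infty$. By (2.7), the levels with $u_n>U$ contribute at most $4^U\sum_{u_n>U}u_n^{-1/2}\le4g(U)$. The bracket thus has mean at most $12+6g(U)\le C\tau(k,K)$. ■

The extremal examples come from coding theory. By a *code of length $r$* we mean a subgroup $\mathcal C$ of $\{\pm1\}^r$. It is *$k$-wise independent* if a uniform element of $\mathcal C$ is. The next lemma is classical; see [1, 22].

**Lemma 2.1 (Small codes)** *Let $2\le k\le r$ and $s=\lfloor k/2\rfloor$.*

*(i) There is a $k$-wise independent code of length $r$ with at most $2(er/k)^k$ elements.*

*(ii) If $r$ is a power of two, the code*

$$\mathcal B_r:=\big\{\big((-1)^{\operatorname{Tr}p(l)}\big)_{l\in\mathbb F_r}:\ p\in\mathbb F_r[t],\ \deg p\le2s-1\big\}$$

*is $k$-wise independent and has at most $2r^s$ elements. Here $\operatorname{Tr}$ is the trace from $\mathbb F_r$ to $\mathbb F_2$.*

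**Proof.** Part (i). Let $m$ be the least integer with $2^m>(er/k)^k$. Choose $b_1,\dots,b_r\in\mathbb F_2^m$ successively, avoiding all sums of at most $k-1$ earlier vectors. Any $k$ of them are linearly independent, so the words $((-1)^{\langle b_l,y\rangle})_l$, $y\in\mathbb F_2^m$, form the required code.

Part (ii). By interpolation, any $2s$ entries are independent and uniform. The code is invariant under a global sign change, so products of $2s+1$ entries also have mean zero. Since $\operatorname{Tr}(a^2)=\operatorname{Tr}(a)$, every word arises, up to a global sign, from a polynomial with only the exponents $1,3,\dots,2s-1$. ■

Let $\gamma$ be uniform on a $k$-wise independent code $\mathcal C$ and independent of $G$, and put $\xi_l:=\gamma_l|G_l|$. The law of $\xi$ lies in $\mathcal P_k$; compare Kuperberg [19]. Moreover,

$$\mathbb E[h_{\mathcal C}(\xi)]=r\sqrt{2/\pi},\qquad w(\mathcal C)\le\sqrt{2r\log|\mathcal C|}.\tag{2.8}$$

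Thus Proposition 2.1 (i) is sharp. This instance is easy to solve, however. The work in Section 4 consists of hiding the same gap from every efficient algorithm.

## 3 Monte Carlo discretization

Let $\xi^1,\dots,\xi^N$ be independent copies of $G$. Following [30, Section 4], let $\mathcal P_{k,N}$ be the set of members of $\mathcal P_k$ supported on the sample, and consider

$$\vartheta_N:=\min_{x\in X}v_N(x),\qquad v_N(x):=\max_{P\in\mathcal P_{k,N}}\mathbb E_P[f(x,\xi)].\tag{3.9}$$

After dualization of the inner maximum, (3.9) is a linear program. Its size is polynomial in $N$ and the input length when $k$ is fixed.

**Theorem 3.1 (Ratio attained by the discretization scheme)** *Let Assumption 2.1 hold, let $m=\binom{d+k}{k}$, and suppose that $N\ge C(9^km^4+dK\log(2K))$. With probability at least $3/4$, the set $\mathcal P_{k,N}$ is nonempty and the following holds for all losses (1.2) with $K$ pieces. Every optimal solution $x_N$ of (3.9) satisfies*

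$$\vartheta_N\le\vartheta\le v(x_N)\le CR\,\vartheta_N,\tag{3.10}$$

*where $R=\tau(k,K)$. If the loss has arity $r\ge k$, one may also take $R=\rho(k,r)$.*

**Proof.** Step 1. We find nearly uniform weights which match the moments exactly; see [15] for sharper results on feasibility alone. Let $H(\xi)$ be the vector of orthonormal Hermite polynomials of degrees $1,\dots,k$. Gaussian hypercontractivity gives $\mathbb E|H(G)|^4\le9^km^2$. Put

$$H_j:=H(\xi^j),\qquad \bar H:=\frac1N\sum_jH_j,\qquad Q:=\frac1N\sum_jH_jH_j^T.$$

By Markov's inequality, with probability at least $0.85$,

$$|\bar H|^2\le\frac{20m}N,\qquad \|Q-I\|_F^2\le\frac{20\cdot9^km^2}N,\qquad\max_j|H_j|^4\le20\cdot9^km^2N.$$

For $N\ge C9^km^4$, the vector $\lambda:=Q^{-1}\bar H$ then satisfies $|\langle\lambda,H_j\rangle|\le1/2$ for all $j$. Also $\sum_j(1-\langle\lambda,H_j\rangle)H_j=0$. Normalizing these coefficients gives a measure $\hat P\in\mathcal P_{k,N}$ whose weights are all at least $1/(3N)$.

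Step 2. We use the small-ball argument of [17]. Let $|T|\le K$. Translating $T$ changes neither $w(T)$ nor $\mathbb E_{\hat P}[h_T]$, so assume that $0\in T$. Then $h_T\ge0$, and its Lipschitz constant $\max_{t\in T}|t|$ is at most $\sqrt{2\pi}\,w(T)$. The Gaussian Poincaré inequality gives $\mathbb E[h_T(G)^2]\le(1+2\pi)w(T)^2$. By the Paley–Zygmund inequality, the set $\{h_T\ge w(T)/2\}$ has Gaussian measure at least $1/30$.

This set is a union of at most $K$ half-spaces, and such unions have VC dimension $O(dK\log(2K))$; see [5]. Hence, with probability at least $0.9$, each of these sets contains at least $N/60$ sample points. Together with Step 1, this gives

$$\mathbb E_{\hat P}[h_T]\ge w(T)/360\quad\text{whenever }|T|\le K.$$

Step 3. Summing over the terms of (1.2) and applying Proposition 2.1, we obtain

$$\tfrac1{360}\mathbb E[f(x,G)]\le v_N(x)\le v(x)\le CR\,\mathbb E[f(x,G)]\quad\text{for all }x\in X.$$

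This implies (3.10). ■

The estimates in Steps 1 and 2 persist, with different absolute constants, when the samples are rounded to polynomially many bits. The number of pieces never exceeds the input length. Theorem 3.1 therefore proves the upper bounds in Theorem 2.1.

## 4 Hardness of approximation

### 4.1 Constraint systems

An *$r$-partite system* $\Gamma$ consists of disjoint sets of variables $V_1,\dots,V_r$ and a list of constraints, possibly with repetitions. Each constraint $e$ specifies variables $u_{e,l}\in V_l$ and signs $\sigma_{e,l}\in\{\pm1\}$ for $l\in[r]$. The *view* of a real assignment $z$ at $e$ is

$$y_e(z):=\big(\sigma_{e,l}\,z(u_{e,l})\big)_{l\in[r]}\in\mathbb R^r.$$

The *bias* of $\Gamma$ is

$$\beta(\Gamma):=\max_{\emptyset\ne S\subseteq[r]}\ \max_{\|z\|_\infty\le1}\ \Big|\mathbb E_e\prod_{l\in S}y_{e,l}(z)\Big|.$$

By multilinearity, the inner maximum is attained at a sign assignment.

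We rely on the following result. It is the binary case of the main theorem of [8], in the form in which it is proved in Section 5 of that paper.

**Theorem 4.1 (Chan)** *Let $\mathcal C$ be a $2$-wise independent code of length $r\ge3$ and let $\epsilon>0$. There is a polynomial-time map from 3-CNF formulas to $r$-partite systems $\Gamma$ with the following properties. If the formula is satisfiable, some sign assignment has its view in $\mathcal C$ at a fraction at least $1-\epsilon$ of the constraints. If it is unsatisfiable, then $\beta(\Gamma)\le\epsilon$.*

### 4.2 A lifting theorem

Theorem 4.1 supplies one good assignment. A moment problem requires a distribution of good assignments whose moments are fixed in advance.

**Theorem 4.2 (Hard systems with $k$-wise independent solutions)** *Let $r\ge3$ and $2\le k\le r$, let $\mathcal C$ be a $k$-wise independent code of length $r$, and let $\epsilon\in(0,1)$. There is a deterministic polynomial-time map from 3-CNF formulas to $r$-partite systems $\Gamma'$ with the following properties.*

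*(i) If the formula is satisfiable, there is a $k$-wise independent random sign assignment $z$ to all variables of $\Gamma'$ such that $y_e(z)$ is uniform on $\mathcal C$ for a fraction at least $1-\epsilon$ of the constraints $e$.*

*(ii) If the formula is unsatisfiable, then $\beta(\Gamma')\le\epsilon$.*

Note that (i) cannot hold unless $\mathcal C$ is $k$-wise independent.

**Proof.** Let $\epsilon_0:=\epsilon/(2r+2)$, and let $\Gamma$ be the system given by Theorem 4.1 with error $\epsilon_0$. We proceed in five steps.

*Step 1. Construction.* Adding unused variables, identify each $V_l$ with a copy of $\mathbb F_2^b$, and put $n:=2^b\ge2$. Let $\mathbb F$ be the field with $n^A$ elements, where the integer $A$ will depend only on $r$ and $\epsilon$. Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\mathbb F_2^b$.

Put $\Omega_l:=\mathbb F^{[r]\setminus\{l\}}$. For $\omega\in\mathbb F^r$, let $\omega_{-l}\in\Omega_l$ be obtained by deleting the $l$th entry. The *colour* of $\alpha\in\Omega_l$ is

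$$\kappa(\alpha):=\pi\Big(\prod_{j\ne l}\alpha_j\Big)\in V_l.$$

The variables of $\Gamma'$ are the pairs $(l,\alpha)$ with $\alpha\in\Omega_l$. There is one constraint for each pair $(e,\omega)$ such that $e$ is a constraint of $\Gamma$ and $\kappa(\omega_{-l})=u_{e,l}$ for all $l$. Its variables are $(l,\omega_{-l})$ and its signs are $\sigma_{e,l}$. This construction takes polynomial time.

*Step 2. Equidistribution of colours.* Inner products and $L^1$ norms on $\Omega_l$ refer to the uniform probability measure. For a colour $u$, put $\nu_u:=n\mathbb 1_{\{\kappa=u\}}$. A *cylinder product* on $\Omega_l$ is a function $g=\prod_{j\ne l}g_j$, where $|g_j|\le1$ and $g_j$ does not depend on the $j$th entry. We claim that every cylinder product satisfies

$$|\langle\nu_u-1,g\rangle|\le\eta:=n\,(r/|\mathbb F|)^{2^{1-r}}.\tag{4.11}$$

By Fourier inversion on $\mathbb F_2^b$, the function $\nu_u-1$ is a signed sum of $n-1$ functions $\psi(\prod_j\alpha_j)$, where $\psi$ is a nontrivial additive character of $\mathbb F$. As in [2], one application of the Cauchy–Schwarz inequality for each entry removes the factors $g_j$ and gives

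$$\Big|\mathbb E_\alpha\,\psi\Big(\prod_j\alpha_j\Big)g(\alpha)\Big|^{2^{r-1}}\le\mathbb E_{\alpha,\alpha'}\,\psi\Big(\prod_j(\alpha_j+\alpha_j')\Big)\le\frac r{|\mathbb F|}.$$

The last inequality holds because the average over one factor vanishes unless another factor is zero. This proves (4.11).

Call a quantity *negligible* if it is at most $Bn^B\eta$ for some $B$ depending only on $r$ and $\epsilon$. Only finitely many such bounds occur below. We choose $A$ so large that each of them is at most $\epsilon_0/4$ for all $n\ge2$.

For functions $f_l$ on $\Omega_l$, write

$$\Lambda(f_1,\dots,f_r):=\mathbb E_\omega\prod_lf_l(\omega_{-l}).$$

When $\omega_l$ is fixed, the factors other than $f_l$ form a multiple of a cylinder product on $\Omega_l$. Hence

$$|\Lambda(f_1,\dots,f_r)|\le\eta\prod_{j\ne l}\|f_j\|_\infty\quad\text{if } f_l=\nu_u-1.\tag{4.12}$$

The number of constraints of $\Gamma'$ lying over $e$ is $|\mathbb F|^r\Lambda_e$, where $\Lambda_e:=\Lambda(\nu_{u_{e,1}},\dots,\nu_{u_{e,r}})$. Replacing the factors by $1$ one at a time and using (4.12), we find that $|\Lambda_e-1|\le rn^r\eta$. In particular,

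$$1/2\le\Lambda_e\le3/2.\tag{4.13}$$

*Step 3. Proof of (i).* Let $\mathcal H$ be the set of sign assignments $h$ to the variables of $\Gamma'$ such that

$$\big(h(l,\omega_{-l})\big)_{l\in[r]}\in\mathcal C\quad\text{for every }\omega\in\mathbb F^r.\tag{4.14}$$

This is a group under pointwise multiplication. For each $\gamma\in\mathcal C$ it contains the assignment $h(l,\cdot)\equiv\gamma_l$. So for uniform $h\in\mathcal H$, each vector in (4.14) is uniform on $\mathcal C$.

We show that uniform $h\in\mathcal H$ is $k$-wise independent. Take distinct variables $(l_1,\alpha^1),\dots,(l_k,\alpha^k)$. It suffices to find an element of $\mathcal H$ which is $-1$ at the first and $+1$ at the others. Since the order is arbitrary, the restriction homomorphism $\mathcal H\to\{\pm1\}^k$ is then onto.

Form a set $J\subseteq[r]\setminus\{l_1\}$ by inserting one index for each $i\ge2$. If $l_i\ne l_1$, insert $l_i$. If $l_i=l_1$, insert an index at which $\alpha^i$ and $\alpha^1$ differ. Then $|J|\le k-1$, so there is $\gamma\in\mathcal C$ with $\gamma_{l_1}=-1$ and $\gamma_j=1$ for all $j\in J$. Define

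$$h(l,\alpha):=\begin{cases}\gamma_l,&\text{if } l\notin J\text{ and }\alpha_j=\alpha^1_j\text{ for all }j\in J,\\ 1,&\text{otherwise.}\end{cases}$$

The vector in (4.14) equals $\gamma$ if $\omega$ agrees with $\alpha^1$ on $J$, and equals $(1,\dots,1)$ otherwise. Thus $h\in\mathcal H$. By the choice of $J$, it has the required values.

Now let $z_0$ be the assignment from Theorem 4.1, take $h$ uniform on $\mathcal H$, and put

$$z(l,\alpha):=z_0(\kappa(\alpha))\,h(l,\alpha).$$

Then $z$ is $k$-wise independent. Its view at $(e,\omega)$ is the entrywise product of $y_e(z_0)$ and a uniform element of $\mathcal C$. This is uniform on $\mathcal C$ whenever $y_e(z_0)\in\mathcal C$. By (4.13), the remaining constraints form a fraction at most $3\epsilon_0\le\epsilon$.

*Step 4. Bounded models.* Call the $n+1$ functions $1$ and $\nu_u$ *majorants*. Call a function *dominated* if its absolute value is bounded by a majorant. Fix $l$, and let $\mathcal D_l$ be the convex hull of the functions

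$$D(\omega_{-l})=\mathbb E_{\omega_l}\prod_{j\ne l}f_j(\omega_{-j}),\qquad\text{all } f_j\text{ dominated}.\tag{4.15}$$

This set is compact and symmetric, and its members are bounded by $n^r$. We claim that

$$\langle\nu_u-1,|D|\rangle\le\epsilon_0\quad\text{for all colours $u$ and all }D\in\mathcal D_l.\tag{4.16}$$

Suppose first that every $f_j$ in (4.15) is a majorant. Pair $D-1$ with its sign and replace the $f_j$ by $1$ one at a time. By (4.12), this gives $\|D-1\|_1\le rn^r\eta$. There are at most $(n+1)^r$ such choices. So outside a set $E\subseteq\Omega_l$ of negligible measure, all these functions are at most $2$. It follows that $|D|\le2$ outside $E$ for every $D\in\mathcal D_l$.

Choose a polynomial $p$, depending only on $\epsilon_0$, with $|p(s)-|s||\le\epsilon_0/4$ on $[-2,2]$. Since $\|\nu_u-1\|_1\le2+\eta\le3$, the complement of $E$ contributes at most $3\epsilon_0/4$ to $\langle\nu_u-1,|D|-p(D)\rangle$. On $E$ the integrand is bounded by a fixed polynomial in $n$, so the contribution of $E$ is negligible.

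A product of $q$ functions of the form (4.15) is an average, over $q$ independent values of $\omega_l$, of cylinder products multiplied by at most $n^{rq}$. Thus (4.11) gives $|\langle\nu_u-1,D^q\rangle|\le n^{rq}\eta$ for all $D\in\mathcal D_l$ and $q\ge0$. Hence $\langle\nu_u-1,p(D)\rangle$ is negligible. The sum of the two negligible terms is at most $\epsilon_0/4$, and (4.16) follows.

Now let $|f|\le\nu_u$ on $\Omega_l$. By the minimax theorem and (4.16),

$$\min_{\|g\|_\infty\le1}\ \max_{D\in\mathcal D_l}\langle f-g,D\rangle=\max_{D\in\mathcal D_l}\big(\langle f,D\rangle-\|D\|_1\big)\le\epsilon_0.$$

Call a minimizer $g$ a *model* of $f$. Since $\mathcal D_l$ is symmetric, replacing $f$ by its model in position $l$ changes $\Lambda$ by at most $\epsilon_0$, whatever dominated functions occupy the other positions.

*Step 5. Proof of (ii).* Let $S\subseteq[r]$ be nonempty, and let $z$ be an assignment for $\Gamma'$ with $\|z\|_\infty\le1$. For $l\in S$, put $f_{l,u}:=z(l,\cdot)\nu_u$ and let $g_{l,u}$ be a model of it. For $l\notin S$, put $f_{l,u}:=\nu_u$ and $g_{l,u}:=1$. Write $\sigma_{e,S}:=\prod_{l\in S}\sigma_{e,l}$.

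By (4.13), the average of $\prod_{l\in S}y_{e',l}(z)$ over the constraints $e'$ of $\Gamma'$ has absolute value at most

$$2\,\big|\mathbb E_e\,\sigma_{e,S}\,\Lambda(f_{1,u_{e,1}},\dots,f_{r,u_{e,r}})\big|.$$

Replace the functions $f_{l,u}$ by $g_{l,u}$, one position at a time. By Step 4 and (4.12), each replacement changes $\Lambda$ by at most $\epsilon_0$. The quantity above is therefore at most

$$2r\epsilon_0+2\,\mathbb E_\omega\Big|\mathbb E_e\prod_{l\in S}\sigma_{e,l}\,g_{l,u_{e,l}}(\omega_{-l})\Big|.$$

For fixed $\omega$, the numbers $g_{l,u}(\omega_{-l})$ form an assignment for $\Gamma$ with values in $[-1,1]$. Hence $\beta(\Gamma')\le2r\epsilon_0+2\beta(\Gamma)\le\epsilon$. ■

### 4.3 From constraint systems to moment problems

We index the coordinates of $\xi$ by the variables of $\Gamma'$ and use the loss

$$f(\xi):=\mathbb E_e\max_{\gamma\in\mathcal C}\langle\gamma,y_e(\xi)\rangle.\tag{4.17}$$

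It has the form (1.2), with arity $r$ and $|\mathcal C|$ pieces. Each maximum is nonnegative, because the elements of $\mathcal C$ average to zero.

**Theorem 4.3 (A gap around any product law)** *Let $\zeta$ be a random variable with mean zero and variance one, and let $\mu$ be its mean absolute deviation from a median. Apply Theorem 4.2 with $\epsilon=\min\{1/20,2^{-r}\}$, and define $f$ by (4.17).*

*(i) If the formula is satisfiable, there is a distribution $P$ under which any $k$ coordinates are independent copies of $\zeta$ and $\mathbb E_P[f]\ge0.95\mu r$.*

*(ii) If the formula is unsatisfiable, then $\mathbb E_P[f]\le2\sqrt{3r\log(2|\mathcal C|)}$ for every $P$ such that $\mathbb E_P[\xi_u^2]\le1$ for all $u$.*

**Proof.** Part (i). Let $z$ be the random assignment of Theorem 4.2, and let $q$ be the quantile function of $\zeta$. Put $\xi_u:=q((1+z_uU_u)/2)$, where the $U_u$ are uniform on $(0,1)$ and independent of each other and of $z$. Any $k$ coordinates of $\xi$ are independent copies of $\zeta$, and $\mathbb E[z_u\xi_u]=\mu$. At a constraint where $y_e(z)\in\mathcal C$ almost surely, the choice $\gamma=y_e(z)$ shows that the maximum has mean at least $\mu r$.

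Part (ii). Fix $\xi$ and $\lambda>0$. Let $\bar\xi$ be obtained by setting to zero all coordinates with absolute value above $1/(2\lambda)$. Write $y=y_e(\xi)$ and $\bar y=y_e(\bar\xi)$. Then

$$h_{\mathcal C}(y)\le h_{\mathcal C}(\bar y)+\|y-\bar y\|_1\le h_{\mathcal C}(\bar y)+2\lambda|y|^2.$$

Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\lambda h_{\mathcal C}(\bar y)-\lambda^2|y|^2\le\log\sum_{\gamma\in\mathcal C}\prod_{l=1}^r(1+\lambda\gamma_l\bar y_l).$$

Expand each product and apply the bias bound to the assignment $\lambda\bar\xi$. The average of the product over $e$ is at most $1+2^r\epsilon\le2$. Jensen's inequality now yields

$$f(\xi)\le\frac{\log(2|\mathcal C|)}\lambda+3\lambda\,\mathbb E_e|y_e(\xi)|^2 .$$

Take expectations under $P$ and minimize over $\lambda$. ■

**Proof of Theorem 2.1.** Only the lower bounds remain. Take $\zeta$ standard Gaussian, so that $\mu=\sqrt{2/\pi}$. The distribution in Theorem 4.3 (i) belongs to $\mathcal P_k$, and the bound in (ii) holds on $\mathcal S_k$. It is therefore NP-hard to distinguish $\vartheta\ge a$ from $\vartheta\le b$, where

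$$a:=\frac{3r}4,\qquad b:=2\sqrt{3r\log(2|\mathcal C|)},\qquad\frac ab>\frac15\sqrt{\frac r{\log(2|\mathcal C|)}}.\tag{4.18}$$

This rules out any ratio below $a/b$ for the value.

For the decision we use Selman's selector argument [26]. Given two formulas, construct their losses $f_1$ and $f_2$ on disjoint coordinates, and consider the loss $xf_1+(1-x)f_2$ with $X=[0,1]$. If only the first formula is satisfiable, then $\vartheta\le v(0)\le b$ and $v(x)\ge xa$. An algorithm with ratio below $a/(2b)$ must then return $x<1/2$. If only the second is satisfiable, it must return $x>1/2$.

The algorithm can thus select a satisfiable formula from any pair which contains one. Fixing the variables of a formula one at a time then decides satisfiability. For a randomized algorithm, we amplify each selection by majority vote.

It remains to choose the code. No algorithm has ratio below one, so parameters for which the asserted bound is at most an absolute constant times $c$ may be ignored.

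Part (i). We may assume that $r\ge3$. The code of Lemma 2.1 (i) satisfies $\log(2|\mathcal C|)\le2k\log(er/k)$. Hence $a/b>\rho(k,r)/8$.

Part (ii). Let $s=k_0/2$, and let $r$ be the largest power of two with $2r^s\le K$. Then $\sqrt r\ge K^{1/k_0}/2$. If $r<2k$, then $\tau(k,K)/\sqrt k<3$ and there is nothing to prove. Otherwise, the code $\mathcal B_r$ gives

$$\frac ab>\frac{K^{1/k_0}}{10\sqrt{\log(2K)}}\ge\frac{\tau(k,K)}{10\sqrt k}.$$

The proof is complete. ■

We add two comments.

First, the theorem identifies how many moments are needed for a bounded ratio. For losses of arity $r$, it is necessary and sufficient that $r/k$ stay bounded. For losses with $K$ pieces, it is necessary and sufficient that $(\log K)/k$ stay bounded. Necessity in the second case holds because the hard instances of part (i) have at most $2(er/k)^k$ pieces.

Second, Theorem 4.3 is not restricted to polynomial moments. Consider any system of matrix moment constraints whose entries are sums of integrable functions of at most $k$ coordinates. Suppose that the system is satisfied by independent copies of $\zeta$ and bounds the second moment of each coordinate by one. Then the distribution in (i) is feasible and the bound in (ii) applies. Letting $r$ grow shows that losses (1.2) admit no constant ratio over such an ambiguity set unless $\mathrm P=\mathrm{NP}$.

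## 5 Two complementary cases

### 5.1 The multiproduct newsvendor problem

When each term of the loss has only two pieces, the constants in Theorem 2.1 leave room for an approximation scheme. We exclude this for the newsvendor model with factor demands. Let $\langle a_i,\xi\rangle$, with $|a_i|=1$, be the deviation of the demand for product $i$ from its mean. Let $x_i$ be the corresponding safety stock. For $\delta\in(0,1)$, consider

$$\min_{x\in\mathbb R^M}\ \sup_{P\in\mathcal P_k}\ \frac1M\sum_{i=1}^M\mathbb E_P\big[\delta(x_i-\langle a_i,\xi\rangle)_++(1-\delta)(\langle a_i,\xi\rangle-x_i)_+\big].\tag{5.19}$$

**Theorem 5.1 (No approximation scheme)** *For every $k\ge4$ there are a rational $\delta\in(0,1)$ and a number $\epsilon_k>0$ such that approximating the value of (5.19) with ratio $1+\epsilon_k$ is NP-hard.*

**Proof.** Let $r$ be a power of four, and apply Theorem 4.2 to $\mathcal B_r$ with $\epsilon=2^{-r}$. Introduce one product for each constraint $e$, with demand deviation

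$$W_e:=r^{-1/2}\sum_ly_{e,l}(\xi).$$

For a centred variable $Y$ with quantile function $q_Y$, the optimal single-product cost is $L_\delta(Y):=\int_{1-\delta}^1q_Y(u)\,du$. We choose $\delta$ and $r$ in three steps.

Step 1. Suppose that the formula is satisfiable, and put $\xi_u:=z_u|G_u|$. This law is in $\mathcal P_k$. For all but a fraction $2^{-r}$ of the products, $W_e$ is distributed as

$$Y_r:=r^{-1/2}\sum_l\gamma_l|G_l|,\qquad\gamma\text{ uniform on }\mathcal B_r.$$

The value of (5.19) is therefore at least $(1-2^{-r})L_\delta(Y_r)$.

The Weil–Carlitz–Uchiyama bound [22] states that $|\sum_l\gamma_l|\le(k_0-2)\sqrt r$ for every nonconstant $\gamma\in\mathcal B_r$. Along a subsequence, $r^{-1/2}\sum_l\gamma_l$ thus converges in law to a bounded variable $S$. Put $\mu=\sqrt{2/\pi}$. The central limit theorem, applied conditionally on $\gamma$, shows that $Y_r$ converges in law to

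$$Y:=\mu S+\sqrt{1-\mu^2}\,G_1,$$

with $S$ and $G_1$ independent. Since $\mathbb E[Y_r^4]=3$, the limit has mean zero and variance one. It is not standard Gaussian, because $S$ is bounded and so the tails of $Y$ are too light.

If $L_\delta(Y)\le L_\delta(G_1)$ held for all $\delta$, then $Y$ would be dominated by $G_1$ in the convex order. Equal variances would then force equal laws. Hence $L_\delta(Y)>L_\delta(G_1)$ for some $\delta$, which may be taken rational by continuity.

Step 2. Take any sequence of systems with $r\to\infty$ and bias at most $2^{-r}$, and any distributions in $\mathcal P_k$. We show that $W_e$, with $e$ uniform, converges in law to $G_1$. We use the product method of McLeish [23].

Fix $B>0$. Split each entry $y_{e,l}$ according to whether its absolute value lies in $[0,B]$, $(B,r]$ or $(r,\infty)$. The third part of $W_e$ has mean absolute value at most $r^{-1/2}$. The second has second moment at most $3/B^2+r^32^{-r}$, by the fourth moments and the bias bound.

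Let $\bar y_l$ denote the first parts, and put $\bar W:=r^{-1/2}\sum_l\bar y_l$ and $V:=r^{-1}\sum_l\bar y_l^2$. For real $t$, the bias bound gives

$$\Big|\mathbb E\prod_l\big(1+\mathrm it\bar y_l/\sqrt r\big)-1\Big|\le2^{-r}e^{|t|B\sqrt r}\to0.$$

The product equals $\exp(\mathrm it\bar W+t^2V/2+o(1))$, where the error term is uniform.

The variable $V':=r^{-1}|y_e(\xi)|^2$ has mean one and variance $2/r$. Moreover, $V\le\min\{V',B^2\}$ and $\mathbb E[V'-V]\le3/B^2$. Consequently,

$$\limsup_{r\to\infty}\mathbb E\big|e^{t^2V/2}-e^{t^2/2}\big|\le\frac{3t^2e^{t^2/2}}{2B^2}.$$

Combining these estimates and letting $B\to\infty$, we obtain $\mathbb E[e^{\mathrm itW_e}]\to e^{-t^2/2}$.

Step 3. Suppose that the formula is unsatisfiable, and set every $x_i$ equal to the $(1-\delta)$-quantile of $G_1$. By Step 2 and $\mathbb E[W_e^2]=1$, the value of (5.19) is at most $L_\delta(G_1)+o(1)$ as $r\to\infty$, uniformly over such formulas. By Step 1, the value for satisfiable formulas is at least $L_\delta(Y)-o(1)$ along the subsequence. Fixing a sufficiently large $r$ in that subsequence completes the proof. ■

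### 5.2 Losses given by an oracle

Theorem 2.1 keeps the arity fixed. When the arity equals $d$, the same threshold holds unconditionally for methods which only evaluate the loss and its subgradients. This covers sampling and cutting plane methods which treat the loss as a black box. The proof adapts the hidden-direction argument for norm maximization [6].

**Proposition 5.1 (Oracle threshold)** *Let $2\le k\le d$ and let Assumption 2.1 hold. Consider $\sup_{P\in\mathcal P}\mathbb E_P[h_T]$, where $T$ is an unknown compact set and an oracle returns the value and a subgradient of $h_T$. A bounded number of calls gives ratio $C\rho(k,d)$. Every randomized algorithm making at most $N$ calls has ratio at least*

$$c\sqrt{\frac d{k\log(ed/k)+\log N}}.$$

**Proof.** Proposition 2.1 (i) extends to compact sets by approximation. The variable $(h_T(G)+h_T(-G))/2$ has mean $w(T)$ and variance at most $Cw(T)^2$, as in Step 2 of Theorem 3.1. A bounded number of samples therefore estimates $w(T)$ within a factor of two with probability at least $3/4$. This proves the first assertion.

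For the second, take the code of Lemma 2.1 (i) with $r=d$. Let $U$ be a uniformly random orthogonal matrix, and put $\theta:=\sqrt{2\log(10N|\mathcal C|)/d}$. Compare the losses

$$f^0(\xi):=\theta|\xi|,\qquad f^U(\xi):=\max\{\theta|\xi|,\ d^{-1/2}h_{U\mathcal C}(\xi)\}.$$

The first has worst-case expectation at most $\theta\sqrt d$. The second has worst-case expectation at least $\sqrt{2d/\pi}$, by (2.8) and the rotation invariance of $\mathcal P_k$.

Run the algorithm on $f^0$. For a nonzero query $\xi$ and $\gamma\in\mathcal C$, the event $\langle U\gamma,\xi\rangle\ge\theta\sqrt d\,|\xi|$ has probability at most $e^{-d\theta^2/2}$. So with probability at least $0.9$, the two losses agree near every nonzero query. At the origin, let the oracle return the subgradient zero. The algorithm then gives the same output for both losses with probability at least $0.9$. It cannot succeed on both with probability $3/4$ unless its ratio is at least $\sqrt{2/\pi}/\theta$. ■

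Since $k\log(ed/k)\ge\log d$, the two bounds have the same order when $N$ is bounded by a fixed polynomial in $d$.

## 6 Conclusion

For sums of maxima of linear forms under Gaussian moment constraints, the best polynomial-time ratio has the same order as the largest possible ratio between the robust and the Gaussian expectation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Additional moments reduce both ratios at the rate (1.4). No efficient method then improves on the worst-case guarantee of Monte Carlo discretization at a given arity by more than an absolute constant.

The results have several limits. The upper bounds use the moment inequalities (2.5) and the linearity of the pieces in $\xi$, whereas the lower bounds apply to every larger class of problems. The NP-hardness results keep $r$ or $K$ fixed as the dimension grows. A factor $\sqrt k$ separates the bounds in Theorem 2.1 (ii), and the exact ratio for the newsvendor problem (5.19) remains open.
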